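# Optimal Execution in a Fragmented One-Sided Limit-Order Book

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the purchase of a given number of shares by a deadline when the limit-order book is the sum of several smooth books, each recovering on its own, and orders are filled according to price priority. For a single book, Predoiu, Shaikhet, and Shreve showed that it is optimal to buy continuously and to add at most three lumps. We show that fragmentation can eliminate continuous trading, although there are no fixed costs. Suppose the books recover at a common exponential rate. Then the three-lump strategy is suboptimal unless all books have the same elasticity at the prices at which it buys continuously. If the elasticities are strictly ordered at every price, every optimal strategy buys from the most elastic book only in finitely many lumps. If a book satisfying a strict convexity condition is split into nearly proportional parts in a nondegenerate way, every optimal strategy consists solely of equally spaced lumps, all but the first and last of equal size. We determine their number asymptotically. For general resilience functions, we give sufficient conditions for the three-lump theorem to survive and for it to fail.

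**Key words.** optimal execution, limit-order book, price priority, market fragmentation

**AMS subject classifications.** 91B26, 91G80, 49N25

## 1. Introduction.

We consider a risk-neutral investor who must buy a given number of shares by time $T$ from a one-sided limit-order book with several sources of supply. The sources may be market makers on one exchange, or exchanges linked by a rule against trading through a better quote. Each source is a book of the kind studied by Predoiu, Shaikhet, and Shreve [12], with its own shape $F_i$ and its own resilience. Price priority decides which source fills each order.

For one book, it is shown in [12] that an optimal strategy buys continuously at one or two constant price levels and makes at most three lump purchases. It is natural to add the books together and apply this theorem to the sum. The resulting strategy respects price priority, and it costs exactly what the consolidated book predicts. We ask whether it is still optimal and, if not, what replaces it.

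Suppose that the books have smooth positive densities and recover at the same exponential rate $\rho$. Put $F=\sum_iF_i$, $r_i=F_i/F_i'$, and $r=F/F'$. We prove the following.

1. The strategy of [12] is suboptimal unless all the $r_i$ agree at its price levels (Theorem 4.1).
2. If $r_1>\dots>r_n$ everywhere, every optimal strategy buys from book $n$ only in finitely many lumps. At a fixed average rate of purchase, their number is of exact order $T$ for large $T$. No convexity is assumed (Theorem 4.2). For two books, a convexity condition on the first determines the form of the whole strategy (Corollary 4.3).
3. If $1+r'>0$ and the books are a small nondegenerate perturbation of proportional ones, every optimal strategy consists of lumps at the times $0,T/N,\dots,T$ and nothing else. The intermediate lumps are equal, and as the perturbation vanishes,
$$N\sim\frac{\rho T(1+r')}{6\sigma^2}.$$
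Here $\sigma^2$ is the depth-weighted variance of the ratios $r_i/r$, and the functions are evaluated at the price level of [12] (Theorem 4.4).

The mechanism is as follows. The marginal cost of a steady flow from book $i$ at price $x$ is $x+r_i(x)$, so the investor would like to keep prices lower in the books with large $r_i$. Price priority forbids this while she buys from all of them. During a pause, however, the price in book $i$ falls at speed $\rho r_i$, and the prices separate in just the direction she wants. Per unit of time, the gain is of first order in the length of the pause, whereas the loss from uneven trading is of second order. Their balance selects a trading frequency.

Obizhaeva and Wang [11] solved the execution problem for one block-shaped book. Alfonsi, Fruth, and Schied [2] treated general shapes on a given time grid and found equal intermediate orders. Alfonsi and Schied [3] also optimized the trading times and found equal spacing under constant resilience. In [2, 3] the number of trades is prescribed. Pauses arise from risk aversion in Løkka [10], and interior lumps arise from time-varying liquidity in Ackermann, Kruse, and Urusov [1]. Yang, Ching, Gu, and Siu [13] consider several venues, but without resilience and with free allocation of orders.

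The closest results on discrete optimal strategies that we know concern propagator models. Gatheral, Schied, and Slynko [6] obtain a purely discrete strategy for a capped linear decay kernel, where the spacing comes from the kink of the kernel. Curato, Gatheral, and Lillo [5] find bursts of trading numerically under concave impact. Outside finance, improving a steady state by oscillation is the subject of periodic control [4]. There is also an analogy with pulse fishing by a harvester who cannot select among age classes [7].

In contrast to [2, 3], we allow continuous trading and derive the number of trades. In contrast to [6], we have smooth exponential recovery, and the consolidated book may be the block book of [11]. Unlike [12], we do not allow gaps or atoms. For three or more books that are far from proportional, our finiteness theorem concerns only the purchases from book $n$.

Section 2 sets up the model. Section 3 proves existence and shows that an optimal strategy can be analyzed in pieces. Section 4 contains the main theorems and a sharp bound on the possible saving.

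## 2. The model.

Fix a horizon $T>0$ and a target $\overline X>0$. For $i=1,\dots,n$, the *shape* $F_i$ and the *resilience function* $h_i$ are increasing homeomorphisms of $[0,\infty)$ that are $C^2$ on $(0,\infty)$. We assume that $f_i\triangleq F_i'>0$ on $(0,\infty)$ and that $h_i$ is locally Lipschitz on $[0,\infty)$. Set
$$\psi_i\triangleq F_i^{-1},\qquad \Phi_i(e)\triangleq\int_0^e\psi_i(\eta)\,d\eta,\qquad H_i\triangleq h_i\circ F_i,\qquad v_i\triangleq H_i/f_i .$$
Prices are measured from a common martingale ask price. As in [12, section 3], this martingale adds a constant to the expected cost, and the remaining cost can be minimized pathwise. We therefore take it to be zero and consider nonrandom strategies.

Let $X^i_t$ be the number of shares bought from book $i$ by time $t$. The volume effect and the ask price of that book are given by
$$E^i_t=X^i_t-\int_0^th_i(E^i_s)\,ds,\qquad D^i_t=\psi_i(E^i_t).\tag{2.1}$$
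The best ask price is $P_t\triangleq\min_iD^i_t$. A book that is left alone follows $\dot x=-v_i(x)$. We denote the solution starting from $a$ by $\varphi^i_t(a)$. It remains positive if $a>0$, and $\varphi^i_t(0)=0$.

**Definition 2.1.** *A purchasing strategy is a vector $X$ of nondecreasing right-continuous functions on $[0,T]$, with $X^i_{0-}=0$ and $\sum_iX^i_T=\overline X$, that obeys price priority:*
$$\int\mathbb I_{\{D^i_t>P_t\}}\,dX^i_t=0,\qquad i=1,\dots,n.\tag{2.2}$$

Thus a lump purchase takes all shares offered below some price, in whichever book they are offered. The amount paid to book $i$ is $\int D^i\,d(X^i)^c+\sum_t[\Phi_i(E^i_t)-\Phi_i(E^i_{t-})]$, where $(X^i)^c$ is the continuous part of $X^i$. By [12, Theorem 3.2], applied to each book, the total cost is
$$C(X)=\sum_i\Phi_i(E^i_T)+\int_0^T\sum_iD^i_tH_i(D^i_t)\,dt.\tag{2.3}$$
We denote its infimum by $V$.

The *consolidated book* has shape $F\triangleq\sum_iF_i$, with density $f$, inverse $\psi$, and $\Phi(e)\triangleq\int_0^{e^+}\psi$. Its resilience function is $H\circ\psi$, where $H\triangleq\sum_iH_i$. This function is locally Lipschitz because each $F_i\circ\psi$ is 1-Lipschitz. Let $V_0$ be the minimal cost in this single book.

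By [12, Theorem 4.5], $V_0$ is attained by a *Type B strategy*, whose price is nondecreasing on $[0,T]$ and takes at most two values on $[0,T)$. We call these values its *plateau prices*. Giving all $n$ books this price produces a purchasing strategy with the same cost. Hence $V\le V_0$.

Define the market shares, their partial sums, and a function $\Gamma$ by
$$\theta_i\triangleq\frac{H_i}{H},\qquad S_k\triangleq\sum_{i\le k}\theta_i,\qquad \Gamma\triangleq\sum_iv_i\theta_i'=\sum_{k<n}(v_k-v_{k+1})S_k'.\tag{2.4}$$
We say that the books have *common exponential resilience* if $h_i(e)=\rho e$ for every $i$. In this case, with $r_i\triangleq F_i/f_i$ and $r\triangleq F/f=\sum_i(f_i/f)r_i$, we have $v_i=\rho r_i$ and $\theta_i'=(f_i/F)(1-r_i/r)$. Therefore
$$\Gamma=-\rho\sigma^2,\qquad \sigma^2\triangleq\sum_i\frac{f_i}{f}\Big(\frac{r_i}{r}-1\Big)^2.\tag{2.5}$$
The *elasticity* of book $i$ at price $x$ is $x/r_i(x)$.

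*Example 2.2 (split block book).* For $0<\varepsilon<1$, take common exponential resilience and
$$F_1(x)=\frac x2\Big(1+\frac{\varepsilon}{1+x}\Big),\qquad F_2(x)=\frac x2\Big(1-\frac{\varepsilon}{1+x}\Big).$$
The consolidated book is the block book $F(x)=x$. Since $F_1$ is strictly concave and $F_2$ is strictly convex, $r_1(x)>x>r_2(x)$.

## 3. Problem simplifications.

A *path of length $\tau$* is a bounded right-continuous function $D:[0,\tau)\to[0,\infty)^n$ for which the functions
$$X^i_t=F_i(D^i_t)+\int_0^tH_i(D^i_s)\,ds,\qquad X^i_{0-}=0,$$
are nondecreasing and satisfy (2.2). No target is imposed. Paths have left limits and jump only upward.

Two examples are the *constant path* $D^i_t\equiv a$ and the *cycle* $(a,\tau)$, given by $D^i_t=\varphi^i_t(a)$ for $0\le t<\tau$. A cycle is one lump followed by a pause. The following lemma is proved in Appendix A.

**Lemma 3.1.** (i) *Every bounded nonnegative càdlàg function $\pi$ generates a path by the formula*
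$$D^i_t=\sup_{0\le s\le t}\varphi^i_{t-s}(\pi_s).\tag{3.1}$$
(ii) *Every path is generated by $\pi=P$.*

(iii) *A uniformly bounded sequence of paths of length $T$ has a subsequence that converges almost everywhere to a path.*

For any path, define
$$Q(D)\triangleq\int\sum_iH_i(D^i_t)\,dt,\qquad K(D)\triangleq\int\sum_iD^i_tH_i(D^i_t)\,dt.$$
For a path of length $T$, put $J(D)\triangleq K(D)+\Phi(\overline X-Q(D))$. Convexity of $\Phi$ gives, for every $m\ge0$,
$$J(D)\ge K(D)-mQ(D)+\Phi(F(m))+m\big(\overline X-F(m)\big),\tag{3.2}$$
with equality if $F(m)+Q(D)=\overline X$.

**Theorem 3.2.** *An optimal purchasing strategy exists, and $V=\min J$. For every optimal strategy, the path $D$ on $[0,T)$ minimizes $J$, and all books have the same price $p>0$ at time $T$. Moreover, $F(p)+Q(D)=\overline X$ and $D^i_t\le p$ for all $i$ and $t$.*

*Proof.* We first show that truncation reduces $J$, and then we compare $J$ with $C$.

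*Step 1.* Let $D$ have length $T$, and let $\widetilde D$ be generated by $P\wedge m$. Then $Q(\widetilde D)$ is continuous and nondecreasing in $m$, and it vanishes at $m=0$. We may therefore choose $m\in(0,\psi(\overline X)]$ so that $F(m)+Q(\widetilde D)=\overline X$. We claim that, for each $i$,
$$\int_0^T(m-D^i_t)^+H_i(D^i_t)\,dt\le\int_0^T(m-\widetilde D^i_t)^+H_i(\widetilde D^i_t)\,dt.\tag{3.3}$$

Put $k(x)=\int_{x\wedge m}^m(m-\xi)\,dF_i(\xi)$. This function is nonincreasing, and its time derivative along $\varphi^i$ is $(m-x)^+H_i(x)$. Restrict the supremum in (3.1), with $\pi=P$, to a finite grid $0=s_0<\dots<s_l<T$. The resulting function $x_t$, with $x_{0-}=0$, satisfies
$$\int_0^T(m-x_t)^+H_i(x_t)\,dt=k(x_{T-})-k(0)+\sum_j\big(k(x_{s_j-})-k(P_{s_j})\big)^+ .$$
Replacing $P$ by $P\wedge m$ lowers $x$ and leaves each $k(P_{s_j})$ unchanged. Hence it cannot decrease the right-hand side. Along dyadic grids, the two restricted suprema converge almost everywhere to $D^i$ and $\widetilde D^i$, by right continuity of $P$. This proves (3.3).

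Since $\widetilde D^i\le m$, (3.2) and (3.3) yield
$$J(D)\ge J(\widetilde D)+\int_0^T\sum_i(D^i_t-m)^+H_i(D^i_t)\,dt.\tag{3.4}$$

*Step 2.* By (3.4), a minimizing sequence for $J$ may be taken bounded by $\psi(\overline X)$. Lemma 3.1(iii) gives a minimizer. By (3.4) and right continuity, every minimizer is bounded by its own $m$ and so equals its truncation. A final lump that raises all prices to $m$ turns it into a purchasing strategy of cost $J(D)$.

Conversely, any purchasing strategy has $\sum_iE^i_T=\overline X-Q(D)$. Strict convexity of the $\Phi_i$ gives $\sum_i\Phi_i(E^i_T)\ge\Phi(\sum_iE^i_T)$, with equality exactly when the terminal prices coincide. Thus $C(X)\ge J(D)$, and the assertions follow. ■

For a path $D$, let
$$Z\triangleq\{t:D^1_t=\dots=D^n_t\}.$$
By (3.1), $0\in Z$ and $D^i_t=\max\{D^i_{t-},P_t\}$. Together with right continuity, this shows that $Z$ is relatively closed in the time interval. Cutting a path at points of $Z$ and shifting the pieces to start at time zero produces paths.

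If $(s,u)$ is a component of the complement of $Z$, we call the piece on $[s,u)$ an *excursion*, of *height* $P_s$ and length $u-s$. Let $\overline\varphi$ be the flow of $\dot x=-\min_iv_i(x)$, so that $\overline\varphi\ge\varphi^i$.

**Lemma 3.3.** *An excursion of height $a$, shifted to start at time zero, satisfies*
$$\varphi^i_t(a)\le D^i_t\le\overline\varphi_t(a)\le a.\tag{3.5}$$

*Proof.* The first inequality follows from (3.1). For the second, the upper semicontinuous function $s\mapsto\overline\varphi_{t-s}(P_s)$ attains its maximum over $[0,t]$ at some $s_0$. Then $\overline\varphi_{s_0-s}(P_s)\le P_{s_0}$ for $s\le s_0$, so (3.1) gives $D^i_{s_0}\le P_{s_0}$ for every $i$. Thus $s_0\in Z$, which forces $s_0=0$. Now apply (3.1) at time $t$. ■

For the rest of this section, $D$ is the path of an optimal strategy and $p$ is its terminal price. Define
$$L_i(x)\triangleq(x-p)H_i(x),\qquad L\triangleq\sum_iL_i,\qquad \ell\triangleq\min L<0,\qquad \Lambda\triangleq K-pQ.$$
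Every minimizer $b$ of $L$ lies in $(0,p)$. Since $L_i=\theta_iL$ and $L'(b)=0$,
$$L_i'(b)=\ell\,\theta_i'(b),\qquad \sum_iL_i'(b)v_i(b)=\ell\,\Gamma(b).\tag{3.6}$$
We write $c$ and $M$ for positive constants that may change from line to line. Unless stated otherwise, they depend only on the books and on a compact subset of $(0,\infty)$ containing $p$.

The Type B strategy of [12] is feasible because its lower plateau comes first. The next lemma applies the same idea to excursions.

**Lemma 3.4.** *Cut $D$ at finitely many points of $Z$. Replace some of the pieces by finitely many arbitrary paths of the same total length, without requiring that they fit together. Let $\Delta\Lambda$ and $\Delta Q$ be the resulting changes in the sums of $\Lambda$ and $Q$ over the pieces. If $|\Delta Q|\le1$, then*
$$\Delta\Lambda\ge-M(\Delta Q)^2.\tag{3.7}$$

*Proof.* Finitely many excursions and constant paths can be concatenated in order of increasing height. Indeed, by (3.5), each junction is a lump, possibly zero, that raises all books to a common price.

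An arbitrary path can be approximated by such a finite family of the same total length. Keep finitely many of its excursions, replace the remaining ones by the zero path, and approximate $P$ on $Z$ uniformly by a function with finitely many values. This changes $K$ and $Q$ by as little as we please.

Apply this to each path in the modified collection and concatenate. Since $D$ minimizes $J$ and $\Phi$ is continuous,
$$\Delta K+\Phi(F(p)-\Delta Q)-\Phi(F(p))\ge0.$$
Finally, $\Phi'(F(p))=p$, and $\Phi$ is locally bounded and $C^2$ near $F(p)$. This gives (3.7). ■

**Lemma 3.5.** (i) *Every excursion of $D$, on $[s,u)$ and of height $a$, satisfies*
$$\sum_iL_i(D^i_{u-})\le\ell.\tag{3.8}$$
*Moreover, $u-s\le M$ and $\varphi^i_{u-s}(a)\ge c$ for every $i$.*

(ii) *For almost every $t\in Z$, the price $P_t$ minimizes $L$, and $\Gamma(P_t)\ge0$.*

*Proof.* (i) Replace the last $\delta$ units of time of the excursion by a constant path at a minimizer of $L$. Then $\Delta\Lambda=\delta(\ell-\sum_iL_i(D^i_{u-}))+o(\delta)$ and $\Delta Q=O(\delta)$, so (3.7) gives (3.8). By (3.5),
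$$-pH\big(\overline\varphi_{u-s}(a)\big)\le\ell\le L(p/2)=-\tfrac p2H(p/2).$$
Hence $c\le\overline\varphi_{u-s}(a)\le a\le p$. The speeds $v_i$ are bounded away from zero on $[c,p]$, so $u-s\le M$. The lower bound on $\varphi^i_{u-s}(a)$ follows.

(ii) Let $t\in Z$ be a density point of $Z$, and put $b=P_t$. Consider the piece on $[t,t+\tau)$ as $\tau\downarrow0$ with $t+\tau\in Z$. Its prices tend uniformly to $b$. Replacing it by a constant path at $x$ gives $\tau(L(x)-L(b))+o(\tau)\ge0$. Thus $b$ minimizes $L$.

On $Z$ we have $\sum_iL_i(D^i)\ge\ell$. The rest of the piece has measure $o(\tau)$, and there the $n$ prices differ from one another by $O(\tau)$, by (3.5). The piece therefore has $\Lambda\ge\tau\ell-o(\tau^2)$. By (3.6), the cycle $(b,\tau)$ has
$$\Lambda=\tau\ell-\tfrac12\ell\,\Gamma(b)\tau^2+o(\tau^2).$$
Substituting this cycle gives $\Delta Q=o(\tau)$. Hence (3.7) implies $\ell\,\Gamma(b)\le0$, that is, $\Gamma(b)\ge0$. ■

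**Lemma 3.6.** *There is a constant $M_1$, with the same dependence as $M$, for which the following holds. Suppose an excursion of $D$ has height $a$ and length $\tau$, that $v_1\ge\dots\ge v_n$ on $I\triangleq[\min_i\varphi^i_\tau(a),a]$, and that*
$$\lambda\triangleq\min_{1\le k<n}\sum_{i\le k}L_i'(a)>M_1\tau.$$
*Then the excursion is the cycle $(a,\tau)$.*

*Proof.* Since $\lambda$ is bounded, a large $M_1$ ensures that $\tau$ is small. Start the excursion at time zero and write $D^i_t=\varphi^i_{t-y^i_t}(a)$. By (3.1) and (3.5),
$$y^i_t=\sup_{s\le t}\Big(s-\int_{P_s}^a\frac{d\xi}{v_i(\xi)}\Big)\in[0,t],\qquad y^n_t=0.$$
Let $\gamma=\max_Iv_{i+1}/v_i\le1$. Then
$$s-\int_{P_s}^a\frac{d\xi}{v_i}\ge\gamma\Big(s-\int_{P_s}^a\frac{d\xi}{v_{i+1}}\Big),$$
so $y^i_t\ge\gamma y^{i+1}_t$. It follows that $z^i_t\triangleq v_i(a)y^i_t$ satisfies $z^1_t\ge\dots\ge z^n_t=0$.

Next,
$$L_i(D^i_t)-L_i(\varphi^i_t(a))=\int_{t-y^i_t}^t(L_i'v_i)(\varphi^i_s(a))\,ds\ge\big(L_i'(a)-M\tau\big)z^i_t,$$
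and summation by parts gives $\sum_iL_i'(a)z^i_t\ge\lambda z^1_t$. Put $\zeta=\int_0^\tau z^1_t\,dt\le M\tau^2$. Replacing the excursion by the cycle gives $\Delta\Lambda\le-(\lambda-M\tau)\zeta$ and $|\Delta Q|\le M\zeta$. By (3.7),
$$(\lambda-M\tau)\zeta\le M\tau^2\zeta.$$
For large $M_1$ this forces $\zeta=0$. By right continuity, every $y^i$ vanishes identically. ■

## 4. Solution of the optimization problem.

The form of the solution depends on whether the books whose prices recover fastest gain or lose market share as the price rises. By (2.5), common exponential resilience never gives $\Gamma>0$.

### 4.1. Type B strategies.

**Theorem 4.1.** (i) *If $v_1\ge\dots\ge v_n$ and every $S_k$ is nondecreasing on $(0,\infty)$, then $V=V_0$, and a Type B strategy is optimal.*

(ii) *If $\Gamma(b)<0$ at a plateau price $b$ of an optimal Type B strategy for the consolidated book, then $V<V_0$. Under common exponential resilience, this is the case unless $r_1(b)=\dots=r_n(b)$.*

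*Proof.* (i) Take an optimal Type B strategy for the consolidated book, and use its terminal price $p$ to define $L_i$ and $\ell$. By Lemma 3.5(ii), applied to that single book, its plateau prices minimize $L$. Hence
$$V_0=T\ell+\Phi(F(p))+p\big(\overline X-F(p)\big).\tag{4.1}$$
By (3.1), every path of the $n$ books satisfies $D^1_t\le\dots\le D^n_t$, and these prices are either all zero or all positive. In the latter case, with $S_0=0$,
$$\sum_i\theta_i(D^i_t)=1+\sum_{k<n}\big[S_k(D^k_t)-S_k(D^{k+1}_t)\big]\le1.$$
Since $L_i\ge\ell\theta_i$ and $\ell<0$, we have $\sum_iL_i(D^i_t)\ge\ell$ in both cases. Now (3.2) and (4.1) give $J(D)\ge V_0$.

(ii) If $V=V_0$, the Type B strategy is optimal for the $n$ books and has $Z=[0,T)$. This contradicts Lemma 3.5(ii). The last assertion follows from (2.5). ■

Part (i) covers proportional shapes with arbitrary exponential rates $\rho_i$, since the shares are then constant. So differences in exponential recovery rates alone do not upset the theorem of [12].

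### 4.2. Finitely many lumps.

In this subsection, $n\ge2$ and
$$v_1>\dots>v_n\quad\text{and}\quad S_k'<0\ \ (1\le k<n)\qquad\text{on }(0,\infty).\tag{4.2}$$
Under common exponential resilience, (4.2) is equivalent to $r_1>\dots>r_n$. Indeed, $S_k'=\sum_{i\le k}(f_i/F)(1-r_i/r)$, and $r$ is the mean of the $r_i$ with weights $f_i/f$.

**Theorem 4.2.** *Assume (4.2). For every optimal strategy, $Z$ is finite, and $X^n$ consists of finitely many lumps. Given $0<y_0\le y_1$, there are constants $c,M>0$, depending only on the books and on $y_0,y_1$, such that the number of these lumps lies between $cT$ and $MT$ whenever $T\ge1$ and $y_0\le\overline X/T\le y_1$.*

*Proof.* By (3.1), $D^1\le\dots\le D^n$, so purchases from book $n$ occur only in $Z\cup\{T\}$. By (2.4), $\Gamma<0$ everywhere, so Lemma 3.5(ii) shows that $Z$ has measure zero. We bound the number of excursions when $p$ lies in a compact set $\mathcal P\subset(0,\infty)$, and then we bound $p$.

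*Step 1.* The set of pairs $(p,b)$ with $p\in\mathcal P$ and $b$ minimizing $L$ is a compact subset of $(0,\infty)^2$. On this set, (3.6) and (4.2) show that $\sum_{i\le k}L_i'(b)$, for $k<n$, and $\sum_iL_i'(b)v_i(b)$ are bounded below by a positive constant.

Consider a short excursion of height $a$ and length $\tau$. Replacing it by a constant path at a minimizer of $L$ gives $L(a)\le\ell+M\tau$. By compactness, $(p,a)$ approaches the above set uniformly as $\tau\downarrow0$. Using Lemma 3.6, we obtain $\tau_0>0$, depending only on the books and $\mathcal P$, such that every excursion of length $\tau\le\tau_0$ is a cycle and satisfies
$$\sum_i(L_i'v_i)(\varphi^i_\tau(a))\ge c.\tag{4.3}$$
The left-hand side of (4.3) is minus the second derivative of $\Lambda$ with respect to the length of the cycle.

*Step 2.* Take two such excursions $(a,\tau)$ and $(a',\tau')$, and change their lengths to $\tau+\delta$ and $\tau'-\delta$. Add the inequalities (3.7) for $\delta$ and $-\delta$, divide by $\delta^2$, and let $\delta\to0$. By (4.3),
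$$c\le M\Big(\sum_iH_i(\varphi^i_\tau(a))-\sum_iH_i(\varphi^i_{\tau'}(a'))\Big)^2.$$
Each of the two sums lies in $[0,H(p)]$. Hence there are at most $M$ short excursions, and at most $M+T/\tau_0$ excursions in all. Since $Z$ has measure zero, it consists of their left endpoints. Taking $\mathcal P=\{p\}$ proves finiteness.

By Lemma 3.5(i), $c\le D^n_t\le p$ on $[0,T)$. Thus there is a purchase from book $n$ at time zero, and this book is never left alone for longer than a fixed time. This gives at least $cT$ lumps.

*Step 3.* Suppose $T\ge1$ and $y_0\le\overline X/T\le y_1$. Theorem 3.2 gives $y_0\le F(p)+H(p)$, which bounds $p$ from below.

Also, $\int_0^TH_n(D^n_t)\,dt\le y_1T$, and $D^n$ decreases on each excursion. Some excursion therefore ends with all prices at most $x_1\triangleq H_n^{-1}(y_1)$. By (3.8),
$$-pH(x_1)\le\ell\le(2x_1-p)H(2x_1),$$
which bounds $p$ from above. So $\mathcal P$ can be chosen to depend only on the books and on $y_0,y_1$. ■

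For two books, we can describe the entire strategy under the strict convexity condition of [12, Theorem 4.2], imposed on book 1 alone.

**Corollary 4.3.** *Let $n=2$, assume (4.2), and suppose that $y\mapsto yH_1^{-1}(y)$ is strictly convex. For an optimal strategy, let $d$ be the minimizer of $L_1$. There are times $0=t_0<\dots<t_N=T$ and prices $a_k\in(d,p]$ such that*
$$D^1_t=\max\{\varphi^1_{t-t_k}(a_k),d\},\qquad D^2_t=\varphi^2_{t-t_k}(a_k),\qquad t_k\le t<t_{k+1}.$$
*Thus there are finitely many lumps, and each lump before $T$ is followed by a pause. Any continuous purchasing is from book 1 alone, at the price $d$.*

*Proof.* Let $t_0,\dots,t_{N-1}$ be the points of $Z$, and put $a_k=P_{t_k}$. By (3.5), the formula for $D^2$ holds, and $D^1_t$ lies in $I_t\triangleq[\varphi^1_{t-t_k}(a_k),D^2_t]$.

For $m\ge0$, the function $(x-m)H_1(x)$ is strictly convex in the variable $H_1(x)$. Its unique minimizer $d(m)$ is continuous in $m$, with $d(0)=0$. Let $\widetilde D^1_t$ be the point of $I_t$ nearest to $d(m)$. Then $\widetilde D=(\widetilde D^1,D^2)$ is a path. Indeed, between the times $t_k$, book 1 recovers freely, is held constant, or follows $D^2$, and the last of these requires only purchases because $v_1>v_2$.

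At $m=0$ we have $Q(\widetilde D)\le Q(D)<\overline X$, so we can choose $m$ with $F(m)+Q(\widetilde D)=\overline X$. Since $\widetilde D^1_t$ is the unique minimizer of $(x-m)H_1(x)$ over $I_t$, (3.2) gives $J(D)>J(\widetilde D)$ unless $D=\widetilde D$. Hence $D=\widetilde D$ and $m=p$. Finally, $D^1<D^2$ on $(t_k,t_{k+1})$, so $d<D^2$ there, and the formula follows. ■

### 4.3. Equally spaced lumps.

We now assume common exponential resilience and fix a consolidated shape $F$ that is $C^\infty$ on $(0,\infty)$ and satisfies
$$1+r'>0.\tag{4.4}$$
This is the strict form of the condition $2f^2\ge Ff'$ in [12, Remark 4.4]. The function $g(y)\triangleq y\psi(y/\rho)$ satisfies $g'(\rho F(x))=x+r(x)$, so $g''>0$. By [12, Theorem 4.2], the consolidated book has a unique optimal strategy, which has one plateau. Let $b_0$ be its plateau price and $p_0$ its terminal price.

Let $n\ge2$. For $\varepsilon$ near zero, let $F^\varepsilon_1,\dots,F^\varepsilon_n$ be shapes as in section 2, jointly $C^\infty$ in $\varepsilon$ and $x>0$. Assume that $\sum_iF_i^\varepsilon=F$ and that $F_i^0=\theta_i^0F$ for constants $\theta_i^0>0$. Define
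$$\alpha_i\triangleq\frac{\partial}{\partial\varepsilon}\Big|_{\varepsilon=0}\frac{r^\varepsilon_i(b_0)}{r(b_0)}.$$
Then $\sum_i\theta_i^0\alpha_i=0$ and $\sigma_\varepsilon^2(b_0)=\varepsilon^2\sum_i\theta_i^0\alpha_i^2+o(\varepsilon^2)$.

**Theorem 4.4.** *In this setting, suppose that $\alpha_1,\dots,\alpha_n$ are distinct. For all sufficiently small $\varepsilon>0$, every optimal strategy consists of lumps at the times $kT/N$, $k=0,\dots,N$, for some integer $N$, and of no other purchases. The lumps before $T$ raise all books to the same price $a$, so each intermediate lump has size $F(a)(1-e^{-\rho T/N})$. As $\varepsilon\downarrow0$, uniformly over optimal strategies, $a\to b_0$ and*
$$N\sim\frac{\rho T\,(1+r'(b_0))}{6\,\sigma_\varepsilon^2(b_0)},\qquad V_0-V\sim\frac{3\rho T\,F(b_0)r(b_0)}{2(1+r'(b_0))}\,\sigma_\varepsilon^4(b_0).\tag{4.5}$$

*Proof.* We show in turn that the excursions are short, that they are cycles, and that they are identical. We then compute their length.

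By Theorem 3.2, $F(p)\le\overline X\le(1+\rho T)F(p)$, so $p$ stays in a compact set. The constants of section 3 are uniform for small $\varepsilon$, because $F$ is fixed and the $F_i^\varepsilon$ converge with their derivatives on compact subsets of $(0,\infty)$. In this proof, constants may depend on $T$ and $\overline X$, but not on $\varepsilon$ or the optimal strategy.

Since $L'(x)=\rho f(x)(x+r(x)-p)$, the function $L$ has a unique minimizer $b=b(p)$. It is smooth and increasing in $p$, and $L''(b)>0$. Let $G(p)$ denote the right-hand side of (4.1), regarded as a function of $p$. Then
$$G'(p)=\overline X-F(p)-TH(b(p)),\qquad G''<0,\qquad G(p_0)=V_0,\qquad G'(p_0)=0.\tag{4.6}$$

*Step 1.* Consider an excursion of height $a$ and length $\tau$, started at time zero. By Lemma 3.5(i), $\tau\le M$ and its prices lie in a fixed compact subset of $(0,\infty)$. There, $v_i=\rho r+O(\varepsilon)$. By (3.5) and Gronwall's inequality,
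$$D^i_t=\psi\big(e^{-\rho t}F(a)\big)+O(\varepsilon\tau).\tag{4.7}$$
Put $x_t=\psi(\sum_iF_i(D^i_t))$ and $y_t=H(x_t)=\sum_iH_i(D^i_t)$. The price $x_t$ lies between the smallest and largest $D^i_t$, so $D^i_t-x_t=O(\varepsilon\tau)$. Hence
$$\begin{aligned}\sum_iD^i_tH_i(D^i_t)-g(y_t)&=\rho\sum_iF_i(D^i_t)(D^i_t-x_t)\\&=\rho\sum_ir_i(x_t)\big[F_i(D^i_t)-F_i(x_t)\big]+O(\varepsilon^2\tau^2).\end{aligned}$$
The brackets sum to zero, and $r_i-r=O(\varepsilon)$. The expression is therefore $O(\varepsilon^2\tau)$, and the excursion has
$$K=\int_0^\tau g(y_t)\,dt+O(\varepsilon^2\tau^2),\qquad \Lambda=\int_0^\tau L(x_t)\,dt+O(\varepsilon^2\tau^2).\tag{4.8}$$

Let $\overline y$ be the mean of $y_t$. Replace the excursion by the constant path with the same $Q$. By (3.7), (4.8), and $g''\ge c$,
$$\int_0^\tau(y_t-\overline y)^2dt\le M\varepsilon^2\tau^2.$$
By (4.7), $y_t=\rho F(a)e^{-\rho t}+O(\varepsilon\tau)$, so the left-hand side is at least $c\tau^3$ for small $\varepsilon$. Thus $\tau\le M\varepsilon^2$.

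Next replace the excursion by the constant path at $b$. We have $L(x_t)-\ell\ge c(x_t-b)^2$ and $(\Delta Q)^2\le M\tau\int_0^\tau(x_t-b)^2dt$. Therefore
$$(c-M\tau)\int_0^\tau(x_t-b)^2dt\le M\varepsilon^2\tau^2.$$
So $|x_t-b|\le M\varepsilon^2$ for some $t$. In view of (3.5), every excursion satisfies
$$\tau=O(\varepsilon^2),\qquad a=b+O(\varepsilon^2).\tag{4.9}$$

*Step 2.* By (4.9) and Lemma 3.5(ii), all prices equal $b+O(\varepsilon^2)$ at almost every time. Hence $G'(p)=Q(D)-TH(b)\to0$. By (4.6), $p\to p_0$ and $b\to b_0$.

Label the books so that $\alpha_1>\dots>\alpha_n$. For small $\varepsilon>0$, we then have $v_1>\dots>v_n$ on a fixed neighborhood of $b_0$. In particular, $\Gamma(b)<0$ by (2.5), and $Z$ has measure zero by Lemma 3.5(ii). Moreover,
$$L_i'(b)=\rho f_i(b)\big(r_i(b)-r(b)\big)=\varepsilon\rho F(b_0)\theta_i^0\alpha_i+o(\varepsilon).$$
The sums $\sum_{i\le k}\theta_i^0\alpha_i$ are positive for $k<n$. By (4.9), the number $\lambda$ in Lemma 3.6 is at least $c\varepsilon$, whereas $\tau=O(\varepsilon^2)$. So every excursion is a cycle.

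*Step 3.* The cycle $(a,\tau)$ has $\Lambda=\tau A(a,\tau)$, where
$$A(a,\tau)\triangleq\int_0^1\sum_iL_i(\varphi^i_{s\tau}(a))\,ds.$$
This is a smooth function of $(a,\tau,p,\varepsilon)$ near $(b_0,0,p_0,0)$, and $A(a,0)=L(a)$. By the implicit function theorem, $A_a=0$ has a unique local solution $a(\tau)$. It is smooth in $(\tau,p,\varepsilon)$, and $a(0)=b$. Varying the height of a single excursion in (3.7) shows that an excursion of length $\tau$ has height $a(\tau)$.

Define
$$w(\tau)\triangleq A(a(\tau),\tau),\qquad q(\tau)\triangleq\int_0^1\sum_iH_i\big(\varphi^i_{s\tau}(a(\tau))\big)\,ds.$$
The cycle $(a(\tau),\tau)$ has $\Lambda=W(\tau)\triangleq\tau w(\tau)$ and $Q=\tau q(\tau)$. By (3.6) and (2.5),
$$w(0)=\ell,\qquad w'(0)=-\frac\kappa2,\qquad \kappa\triangleq\ell\,\Gamma(b)=\rho^2F(b)r(b)\sigma_\varepsilon^2(b).$$
When $\varepsilon=0$, all books have speed $v=\rho r$, and at $(b,0)$,
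$$A_{aa}=L'',\qquad A_{a\tau}=-\tfrac12L''v,\qquad A_{\tau\tau}=\tfrac13L''v^2.$$
In that case $a'(0)=v/2$, $w''(0)=L''v^2/12$, and $q'(0)=0$. At $p=p_0$, the value of $L''v^2$ is
$$\beta\triangleq\rho^3F(b_0)r(b_0)\big(1+r'(b_0)\big)>0.$$
By continuity, as $\varepsilon\downarrow0$ we have, uniformly for $0\le\tau\le M\varepsilon^2$,
$$w(\tau)=\ell-\frac{\kappa\tau}2+\frac{\beta\tau^2}{24}+o(\varepsilon^4),\qquad W'''(\tau)=\frac\beta4+o(1),\qquad q'(\tau)=o(1).\tag{4.10}$$

In the following variations, a cycle of length $\tau$ is always given height $a(\tau)$. Transferring time between two excursions in (3.7) shows that $W'$ takes the same value at all excursion lengths. Since $W'$ is strictly convex, at most two lengths occur. The number $N$ of excursions is therefore finite, and $N\ge3$ for small $\varepsilon$ by (4.9).

Suppose two lengths $\tau_-<\tau_+$ occur, and put $\gamma=\tau_+-\tau_-$. Since $W''$ has mean zero on $[\tau_-,\tau_+]$, (4.10) gives
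$$W''(\tau_\pm)=\pm\big(\beta/8+o(1)\big)\gamma.$$
If two excursions have length $\tau_-$, transfer time $\delta$ from one to the other. Then $\Delta\Lambda=W''(\tau_-)\delta^2+O(|\delta|^3)$ and $\Delta Q=O(\delta^2)$, contradicting (3.7).

Otherwise, at least two excursions have length $\tau_+$. Shorten two of these by $\delta$ each, and lengthen the short excursion by $2\delta$. Then
$$\Delta\Lambda=-\big(\beta/8+o(1)\big)\gamma\delta^2+O(|\delta|^3),\qquad |\Delta Q|\le M\big(\gamma|\delta|+\delta^2\big).$$
Letting $\delta\to0$ in (3.7) gives $\beta/8+o(1)\le M\gamma=O(\varepsilon^2)$, which is false for small $\varepsilon$.

All excursions therefore have length $\tau=T/N$ and height $a(T/N)$. This proves the asserted form of the strategy.

*Step 4.* Put $\tau^*=6\kappa/\beta$, which is of exact order $\varepsilon^2$. By (4.10),
$$w(\tau)=\ell-\frac{3\kappa^2}{2\beta}+\frac{\beta}{24}(\tau-\tau^*)^2+o(\varepsilon^4).\tag{4.11}$$
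Replace the whole path by $\lceil T/\tau^*\rceil$ cycles of equal length. This length is $\tau^*+o(\varepsilon^2)$, and $\Delta Q=o(\varepsilon^2)$ because $q'=o(1)$. Now (3.7) and (4.11) give $(\tau-\tau^*)^2=o(\varepsilon^4)$. Hence $N\sim T\beta/(6\kappa)$. Since $\sigma^2_\varepsilon(b)\sim\sigma^2_\varepsilon(b_0)$, this is the first formula in (4.5).

Finally, $G'(p)=T(q(\tau)-q(0))=o(\varepsilon^2)$. By (4.6), $p-p_0=o(\varepsilon^2)$ and $G(p)=V_0+o(\varepsilon^4)$. Equality in (3.2) gives
$$V=G(p)+T\big(w(\tau)-\ell\big)=V_0-\frac{3T\kappa^2}{2\beta}+o(\varepsilon^4),$$
which is the second formula in (4.5). ■

### 4.4. An example and the size of the saving.

*Example 2.2 (split block book, continued).* Take $\overline X=2+\rho T$. The optimal strategy for the consolidated book buys one share at time zero, buys at rate $\rho$ on $(0,T)$, and buys one share at time $T$. In particular, $b_0=1$.

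For every $\varepsilon\in(0,1)$, this strategy is suboptimal by Theorem 4.1. Corollary 4.3 applies because $F_1$ is concave. Also, $\alpha_1=-\alpha_2=1/4$, so for small $\varepsilon$ Theorem 4.4 shows that there is no continuous trading at all, and
$$N\sim\frac{16\rho T}{3\varepsilon^2}.$$

Near proportionality, the saving in (4.5) is only of fourth order. For other splittings of the same book it can be a substantial part of the cost.

**Proposition 4.5.** *Fix $F$, and assume common exponential resilience with rate $\rho$. The infimum of $V$ over all splittings of $F$ into finitely many shapes is*
$$(1+\rho T)\,\Phi\Big(\frac{\overline X}{1+\rho T}\Big).$$

*Proof.* Put $E_t=\sum_iE^i_t$. Since $xF_i(x)\ge\Phi_i(F_i(x))$, (2.3) gives $C(X)\ge\Phi(E_T)+\rho\int_0^T\Phi(E_t)\,dt$. We also have $E_T+\rho\int_0^TE_t\,dt=\overline X$. The lower bound follows from Jensen's inequality.

For the upper bound, define $a$ by $F(a)=\overline X/(1+\rho T)$, and put $x_i=ia/n$. Take $f_i=\chi_if$, where the $\chi_i$ are smooth, are bounded below by positive constants, and sum to one. Let $D$ consist of $N$ cycles $(a,T/N)$, so that $Q(D)=NF(a)(1-e^{-\rho T/N})$.

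Let $\chi_i$ tend almost everywhere on $(0,a)$ to the indicator of $(x_{i-1},x_i)$. Then $F_i(x_i)/F_i(a)\to1$, so for each $t>0$ we eventually have $\varphi^i_t(a)\le x_i$. Hence
$$\limsup K(D)\le\rho T\sum_ix_i\big(F(x_i)-F(x_{i-1})\big).$$
As $n,N\to\infty$, the right-hand side tends to $\rho T\Phi(F(a))$, and $\overline X-Q(D)\to F(a)$. Since $V\le J(D)$, the result follows. ■

For a block book, the infimum of $V/V_0$ is thus $(2+\rho T)/(2+2\rho T)$. Over long horizons, the best three-lump strategy can cost nearly twice the optimum.

## Appendix A. Paths.

*Proof of Lemma 3.1.* Put $\omega_i(x)=\exp\int_1^xd\xi/v_i(\xi)$ and $\omega_i(0)=0$. This function is strictly increasing. It is continuous at zero because $h_i$ is Lipschitz there, so that $\int_{0+}de/h_i(e)=\infty$. It satisfies $\omega_i(\varphi^i_t(a))=e^{-t}\omega_i(a)$.

Set $U^i_t=e^t\omega_i(D^i_t)$. Where $D^i>0$, the chain rule gives
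$$d(U^i)^c=\frac{U^i}{H_i(D^i)}\,d(X^i)^c,$$
and the jumps of $U^i$ and $X^i$ have the same sign. If either function is nondecreasing, then $D^i$ remains positive once it is positive, and both functions vanish before then. Thus $X^i$ is nondecreasing if and only if $U^i$ is. In that case, $dX^i$ and $dU^i$ have the same null sets.

We use Skorokhod's lemma in the following form (see [9, section 1], and [8, section 3.6] for the continuous case). If $Y\ge0$ is càdlàg, then $U_t=\sup_{s\le t}Y_s$ is the unique nondecreasing right-continuous function with $U_{0-}=0$, $U\ge Y$, and $\int\mathbb I_{\{U>Y\}}\,dU=0$.

For (i), take $Y_t=e^t\omega_i(\pi_t)$. Then $dX^i$ is carried by $\{D^i=\pi\}$. This set is contained in $\{D^i=P\}$ because $\pi\le P\le D^i$. For (ii), take $Y_t=e^t\omega_i(P_t)$, and use (2.2) and uniqueness.

For (iii), index the sequence by $m$. By Helly's theorem, along a subsequence each $U^{i,m}$ converges to a nondecreasing right-continuous $U^i$ at the continuity points of the latter in $(0,T)$. Define $D^i$ from $U^i$, and put $P=\min_iD^i$. Monotonicity of $U^i$ gives $D^i_t\ge\sup_{s\le t}\varphi^i_{t-s}(P_s)$.

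For the reverse inequality, let $t$ be a continuity point of $U^i$, and choose $s_m\le t$ with
$$D^{i,m}_t\le\varphi^i_{t-s_m}(P^m_{s_m})+1/m.$$
Along a further subsequence, $s_m\to s\le t$. Monotonicity of $U^{j,m}$ and right continuity of $U^j$ give $\limsup_mD^{j,m}_{s_m}\le D^j_s$ for every $j$. Hence $\limsup_mP^m_{s_m}\le P_s$, and $D^i_t\le\varphi^i_{t-s}(P_s)$. So $D$ agrees almost everywhere with the path generated by $P$. ■
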